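\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}

\title{Optimal Transport Regularized Divergences:\\ An Elementary Proof of the DRO Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Birrell and Ebrahimi that evaluates a worst-case expected loss over a neighborhood defined by an optimal-transport-regularized divergence, $D^c$. The theorem is obtained in full: the sample space is Polish, the divergence is only assumed convex, and the loss is Borel, extended-real-valued and bounded on one side. The transport cost may be Borel rather than lower semicontinuous. The Lagrange multiplier is given by a formula that is checked by mixing two couplings, and the adversarial map is built by a greedy rule that also proves the required measurability. No duality theorem, measurable projection or selection theorem, interchangeability principle or compactness argument is invoked. The prerequisites are basic facts about metric spaces and the Lebesgue integral.
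\end{abstract}

\section{Introduction}

Adversarial training protects a model by fitting it to the least favorable perturbations of its data \cite{Madry}. In distributionally robust optimization (DRO) the adversary perturbs the data distribution $P$ itself, and the quantity to be controlled is the largest expectation of a loss $\cL$ over a neighborhood of $P$; see \cite{KSW} for a survey. This maximization runs over a space of measures, so computing it usually requires a dual formula.

\medskip
\noindent{\bf The DRO Identity:}
Birrell and Ebrahimi \cite{BE} consider an adversary who first re-weights $P$, at a price set by a divergence $D$, and then moves the re-weighted mass, at a price set by an optimal-transport (OT) cost. The cheapest way of reaching $Q$ defines the {\bf OT-regularized divergence}
\begin{align}\label{eq:Dc}
D^c(Q\|P)\coloneqq\inf_{\eta}\{D(\eta\|P)+C(\eta,Q)\}\,,\qquad
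C(\eta,Q)\coloneqq\inf_{\pi:\,\pi_1=\eta,\,\pi_2=Q}E_\pi[c]\,,
\end{align}
where $\pi_1,\pi_2$ are the marginals of $\pi$. Their main result \cite[Theorem 4.21]{BE} says that, for $\epsilon>0$ and $\kappa\geq0$,
\begin{align}\label{eq:DRO}
\sup_{Q:\,D^c(Q\|P)\leq\epsilon}\{E_Q[\cL]-\kappa D^c(Q\|P)\}
&=\inf_{\lambda>0}\{\lambda\epsilon+G(\lambda+\kappa)\}\,,\\
G(s)&\coloneqq\sup_{\eta:\,D(\eta\|P)<\infty}\{E_\eta[\cL^c_s]-sD(\eta\|P)\}\,,\label{eq:G}
\end{align}
where $\cL^c_s(x)=\sup_y\{\cL(y)-sc(x,y)\}$. (In \cite{BE} a factor $s$ is taken outside the supremum in \eqref{eq:G}.) The finite dimensional training objectives of \cite{BE} come from inserting a formula for the convex conjugate of $D$, such as that of \cite{BT} for $f$-divergences. The $f$-divergence case is also the starting point for the statistical guarantees in \cite{BS}.

The purpose of this note is to prove \eqref{eq:DRO} from first principles. Section \ref{sec:outline} outlines the argument and Section \ref{sec:proofs} carries it out. One textbook fact from topology is used, and its proof is included in Appendix \ref{app}.

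\subsection{Comparison with Related Duality Proofs}\label{sec:related}

1) The proof in \cite{BE} passes through five auxiliary results and quotes four theorems. Table \ref{tab} shows what takes their place here. The main saving is that we never study $D^c$ or $C$ as functions: only their definitions are used.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the proof in \cite{BE} and their counterparts here.}\label{tab}
\begin{tabular}{@{}p{0.53\textwidth}p{0.41\textwidth}@{}}
\toprule
In \cite{BE} & Here\\
\midrule
Convexity and pre-divergence property of $D^c$ (Lemmas 4.4, 4.6), with Kantorovich duality quoted for the convexity of $C$ & Not needed\\[2pt]
Integrability outside the neighborhood (Lemma 4.20) & Not needed\\[2pt]
Strong duality under Slater's condition (quoted), then removal of $\lambda=0$ & Formula \eqref{eq:lambda}, which is strictly positive\\[2pt]
Measurable projection and selection (both quoted) & One greedy construction (Lemma \ref{lem:greedy})\\[2pt]
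Interchangeability (Lemma 4.16) and the conjugate of $D^c$ (Theorem 4.17) & Two pointwise inequalities, integrated (Steps 1 and 3)\\
\bottomrule
\end{tabular}
\end{table}

2) For pure OT neighborhoods, general duality theorems were proved by Blanchet and Murthy \cite{BM}, by Gao and Kleywegt \cite{GK}, and, using Choquet's theorem, by Bartl, Drapeau and Tangpi \cite{BDT}. The shortest proof we know, and the closest to ours, is that of Zhang, Yang and Gao \cite{ZYG}, which is the one adopted in \cite{KSW}. They show that the optimal value is concave in the radius and apply the Legendre transform twice. Their formula is conditional on an interchangeability principle. A separate proposition reduces that principle to projection and selection properties, which on Polish spaces are quoted from the literature. Our proof needs neither the value function nor its biconjugate, and it includes the measure theory. The two statements are different: \cite{ZYG} has no re-weighting and takes the loss real-valued, but does not require it to be bounded on one side.

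3) Re-weighting and transport can also be combined through conditional moment constraints. Duality for that model is proved by a minimax theorem on compact spaces in \cite{BKLT}, and by perturbation duality and measurable selection in \cite{CR}. These results are not stated for an arbitrary convex $D$.

4) The individual devices below are classical, and our contribution is to assemble them into a direct proof of \eqref{eq:DRO}. Optimizing over couplings goes back at least to \cite{BM}. Mixing two transport plans to meet a budget, and leaving part of the mass in place, are used in \cite{GK}; a related truncation appears in \cite{CR}. The formula for the multiplier is the one-dimensional extension step in the proof of the Hahn--Banach theorem. Lemma \ref{lem:greedy} is the almost-everywhere form of the Jankov--von Neumann theorem. We prove it by combining the least-digit rule behind that theorem with the measurable hulls from Szpilrajn-Marczewski's treatment of the Souslin operation; see \cite[Sections 18 and 29]{Kechris}. This bypasses the inner approximation by sets with compact sections found in other short proofs, such as \cite{Theo}.

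\section{The DRO Identity: Outline of the Argument}\label{sec:outline}

This section is informal. A single coupling $\pi$ records both of the adversary's moves: its first marginal is the re-weighted distribution and its second is the final one. The total price is the {\bf budget}
\begin{align}\label{eq:b}
b(\pi)\coloneqq D(\pi_1\|P)+E_\pi[c]\,,\qquad\text{so that}\qquad
D^c(Q\|P)=\inf_{\pi:\,\pi_2=Q}b(\pi)\,.
\end{align}
The proof has three steps.
\begin{enumerate}
\item Integrating $\cL(y)\leq\cL^c_s(x)+sc(x,y)$ gives ``$\leq$'' in \eqref{eq:DRO}.
\item Fix a level $M$ above the left side of \eqref{eq:DRO}. A coupling that leaves some budget unspent falls short of $M$, and we let $\lambda$ be the least shortfall per unit of unspent budget. If budget is bought and sold at this price then no coupling earns more than $M$. Otherwise, mixing an overspender with an underspender would beat $M$ within the budget.
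\item Applying this bound to couplings that send each $x$ to a near-maximizer of $\cL(y)-sc(x,y)$, where $s=\lambda+\kappa$, gives $\lambda\epsilon+G(s)\leq M$.
\end{enumerate}
If $P$ is an empirical distribution and $D(\eta\|P)<\infty$ forces $\eta\ll P$, the last step involves finitely many choices. In general the choices must be measurable in $x$, which is the role of Lemma \ref{lem:greedy}.

\section{The DRO Identity: Rigorous Statement and Proof}\label{sec:proofs}

Throughout, $\cZ$ is a Polish space and $\cP(\cZ)$ is the set of its Borel probability measures. A set or function is {\bf universally measurable} if it is measurable for the completion of every $\eta\in\cP(\cZ)$; null sets and integrals refer to these completions. As in \cite{BE}, a {\bf pre-divergence} is a map $D:\cP(\cZ)\times\cP(\cZ)\to[0,\infty]$ that vanishes on the diagonal.

\begin{definition}
Let $c:\cZ\times\cZ\to[0,\infty]$ and $\cL:\cZ\to[-\infty,\infty]$. For $s>0$, the {\bf OT-regularized loss} is
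\begin{align}
\cL^c_s(x)\coloneqq\sup\{\cL(y)-sc(x,y):y\in\cZ,\ c(x,y)<\infty\}\,.
\end{align}
\end{definition}
Omitting the points of infinite cost is equivalent to the convention $\infty-\infty=-\infty$ of \cite{BE}.

\subsection{Constructing Adversarial Maps}

Give $\N^\N$ the product of the discrete topologies. For a finite word $\sigma$ in the alphabet $\N$, let $\sigma n$ be $\sigma$ followed by $n$, and let $[\sigma]$ be the set of sequences that begin with $\sigma$. The empty word is $\varnothing$, and $\omega|k$ is the word formed by the first $k$ digits of $\omega\in\N^\N$. We use the fact that a nonempty Borel subset of a Polish space is a continuous image of $\N^\N$ (Lemma \ref{lem:param}).

\begin{lemma}[Greedy Selection]\label{lem:greedy}
Let $\eta\in\cP(\cZ)$, let $B\subset\cZ\times\cZ$ be Borel, and let $A$ be its projection onto the first coordinate. There is a Borel map $T:\cZ\to\cZ$ such that $(x,T(x))\in B$ for all $x\in A$ outside an $\eta$-null set. Moreover, $A$ is universally measurable.
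\end{lemma}
\begin{proof}
We may assume that $B$ is nonempty, so that it is the image of a continuous map $(u,v):\N^\N\to\cZ\times\cZ$. For each word $\sigma$, choose a Borel set $H_\sigma$ of least $\eta$-measure subject to
\begin{align}\label{eq:hull}
u([\sigma])\subset H_\sigma\subset\overline{u([\sigma])}\,;
\end{align}
the intersection of a minimizing sequence will do. Since $[\sigma]=\bigcup_n[\sigma n]$, the set $H_\sigma\cap\bigcup_nH_{\sigma n}$ also satisfies \eqref{eq:hull}. By minimality, the countable union
\begin{align}
N\coloneqq\bigcup_\sigma\Big(H_\sigma\setminus\bigcup_nH_{\sigma n}\Big)
\end{align}
is therefore a Borel null set.

For $x\in H_\varnothing\setminus N$, build a sequence $\omega(x)$ one digit at a time: having reached a word $\sigma$ with $x\in H_\sigma$, append the least $n$ with $x\in H_{\sigma n}$. Such an $n$ exists because $x\notin N$, and by induction each digit is a Borel function of $x$. By \eqref{eq:hull}, $x$ lies in the closure of $u([\omega(x)|k])$ for every $k$. Continuity of $u$ at $\omega(x)$ then forces $x=u(\omega(x))$, and so $(x,v(\omega(x)))\in B$.

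Put $T=v\circ\omega$ on $H_\varnothing\setminus N$ and $T(x)=x$ elsewhere. We have $H_\varnothing\setminus N\subset A\subset H_\varnothing$, and $\eta$ was arbitrary, so both claims follow.
\end{proof}

\subsection{Reformulating the DRO Problem}

\begin{theorem}[DRO Identity]\label{thm:main}
Assume that:
\begin{enumerate}
\item $\cL:\cZ\to[-\infty,\infty]$ is Borel and is bounded above or bounded below.
\item $P\in\cP(\cZ)$, and the negative part of $\cL$ is $P$-integrable.
\item $D$ is a pre-divergence and $D(\cdot\|P)$ is convex.
\item $c:\cZ\times\cZ\to[0,\infty]$ is Borel and vanishes on the diagonal.
\end{enumerate}
Then $\cL^c_s$ is universally measurable for every $s>0$, and \eqref{eq:DRO} holds for all $\epsilon>0$ and $\kappa\geq0$.
\end{theorem}
\begin{remark}
This is Theorem 4.21 of \cite{BE}, without the assumption made there that $c$ is lower semicontinuous. The common value in \eqref{eq:DRO} may be $+\infty$.
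\end{remark}
\begin{proof}
For $s>0$ and a Borel function $h:\cZ\to\R$, the Borel set
\begin{align}\label{eq:Bh}
B_{s,h}\coloneqq\{(x,y):\cL(y)>h(x)+sc(x,y)\}
\end{align}
has projection $\{\cL^c_s>h\}$. Taking $h$ constant, Lemma \ref{lem:greedy} shows that $\cL^c_s$ is universally measurable. As $\cL\leq\cL^c_s\leq\sup\cL$, it is bounded on the same side as $\cL$, so all expectations in \eqref{eq:DRO} and \eqref{eq:G} are defined.

Let $V$ be the left side of \eqref{eq:DRO}. The budget $b$ in \eqref{eq:b} is convex on $\cP(\cZ\times\cZ)$; let $\Pi$ be the convex set on which it is finite.

\medskip
\noindent{\bf Step 1: The upper bound.}
Let $\lambda>0$ and $s=\lambda+\kappa$. For $\pi\in\Pi$ the cost is $\pi$-integrable, and integrating $\cL(y)\leq\cL^c_s(x)+sc(x,y)$ gives
\begin{align}
E_{\pi_2}[\cL]\leq E_{\pi_1}[\cL^c_s]+sE_\pi[c]\leq G(s)+sb(\pi)\,.
\end{align}
If $D^c(Q\|P)\leq\epsilon$, we take the infimum over $\pi\in\Pi$ with $\pi_2=Q$ and obtain
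\begin{align}
E_Q[\cL]-\kappa D^c(Q\|P)\leq G(s)+\lambda D^c(Q\|P)\leq G(s)+\lambda\epsilon\,.
\end{align}
This proves ``$\leq$'' in \eqref{eq:DRO}. It remains to find, for each real $M>V$, some $\lambda>0$ with $\lambda\epsilon+G(\lambda+\kappa)\leq M$.

\medskip
\noindent{\bf Step 2: The multiplier.}
The function $F(\pi)\coloneqq E_{\pi_2}[\cL]-\kappa b(\pi)$ is concave on $\Pi$ and takes at most one of the values $\pm\infty$. Because $D^c(\pi_2\|P)\leq b(\pi)$,
\begin{align}\label{eq:feasible}
b(\pi)\leq\epsilon\quad\Longrightarrow\quad F(\pi)\leq V<M\,.
\end{align}
Define
\begin{align}\label{eq:lambda}
\lambda\coloneqq\inf\left\{\frac{M-F(\pi')}{\epsilon-b(\pi')}\ :\ b(\pi')<\epsilon,\ F(\pi')>-\infty\right\}.
\end{align}
The diagonal coupling of $P$ has $b=0$ and $F=E_P[\cL]>-\infty$, so $\lambda<\infty$. By \eqref{eq:feasible}, $\lambda\geq(M-V)/\epsilon>0$. We claim that
\begin{align}\label{eq:price}
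F(\pi)\leq M+\lambda(b(\pi)-\epsilon)\qquad\text{for all }\pi\in\Pi\,.
\end{align}
When $b(\pi)\leq\epsilon$ this is immediate from \eqref{eq:feasible} and \eqref{eq:lambda}. Suppose that $p\coloneqq b(\pi)-\epsilon>0$. Take any $\pi'$ as in \eqref{eq:lambda} and set $q\coloneqq\epsilon-b(\pi')$. The mixture $(q\pi+p\pi')/(p+q)$ has budget at most $\epsilon$, so concavity and \eqref{eq:feasible} give $qF(\pi)+pF(\pi')\leq(p+q)M$, that is,
\begin{align}
\frac{F(\pi)-M}{p}\leq\frac{M-F(\pi')}{q}\,.
\end{align}
Taking the infimum over $\pi'$ proves \eqref{eq:price}.

\medskip
\noindent{\bf Step 3: Testing on maps.}
Let $s=\lambda+\kappa$, fix $\eta$ with $D(\eta\|P)<\infty$, and put $K\coloneqq M-\lambda\epsilon+sD(\eta\|P)$. We must show that $E_\eta[\cL^c_s]\leq K$. If $S:\cZ\to\cZ$ is Borel and $c(x,S(x))$ is $\eta$-integrable, then the law of $(x,S(x))$ under $\eta$ belongs to $\Pi$, and \eqref{eq:price} reads
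\begin{align}\label{eq:maps}
\int\big[\cL(S(x))-sc(x,S(x))\big]\,\eta(dx)\leq K\,.
\end{align}
Let $h:\cZ\to\R$ be Borel and $\eta$-integrable, with $h<\cL^c_s$ $\eta$-a.e. Lemma \ref{lem:greedy}, applied to \eqref{eq:Bh}, gives a Borel map $T$ with
\begin{align}\label{eq:T}
\cL(T(x))>h(x)+sc(x,T(x))\qquad\text{for $\eta$-a.e.\ }x\,.
\end{align}
In particular, $c(x,T(x))<\infty$ a.e. We deduce that $E_\eta[h]\leq K$:
\begin{itemize}
\item If $\cL$ is bounded above, then \eqref{eq:T} shows that $c(x,T(x))$ is integrable. Take $S=T$ in \eqref{eq:maps}.
\item If $\cL\geq m$ with $m\in\R$, take $S=T$ on $A_n\coloneqq\{x:c(x,T(x))\leq n\}$ and $S(x)=x$ elsewhere. Then \eqref{eq:maps} gives $\int_{A_n}h\,d\eta+m(1-\eta(A_n))\leq K$. Let $n\to\infty$.
\end{itemize}
If $E_\eta[\cL^c_s]=-\infty$ there is nothing to show. Otherwise we may take $h$ to be a real-valued Borel version of $\min\{\cL^c_s,k\}-1/k$, and monotone convergence as $k\to\infty$ gives $E_\eta[\cL^c_s]\leq K$. Since $\eta$ was arbitrary, $\lambda\epsilon+G(s)\leq M$.
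\end{proof}

\begin{remark}
Some form of Lemma \ref{lem:greedy} is implicit in the theorem itself, even for lower semicontinuous costs; compare \cite[Proposition 1]{ZYG}. Let $X$ be Polish, $\cZ=X\times X$, and $\cL=1_B$ for a Borel set $B$ with projection $A$. Let $c$ be $0$ between points with the same first coordinate and $\infty$ otherwise, and let $D(\eta\|P)=\infty$ for $\eta\neq P$. Then $\cL^c_s=1_{A\times X}$. The theorem thus implies that $A$ is universally measurable, and that there are distributions $Q$ with first marginal $P_1$ for which $Q(B)$ is arbitrarily close to $P_1(A)$.
\end{remark}

\section{Conclusions}

The DRO identity of \cite{BE} follows from an explicit price for the adversary's budget and a greedy choice of adversarial samples. The proof also shows what the hypotheses are for. Convexity of $D$ serves only to mix two couplings. Integrability of the negative part of $\cL$ makes the price finite. The one-sided bound on $\cL$ makes the expectations well defined and lets us pass to maps of finite expected cost. Lower semicontinuity of $c$, which \cite{BE} uses for other properties of $D^c$, plays no part in this identity.

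\appendix

\section{Additional Proof: Parametrizing Borel Sets}\label{app}

The following lemma and its proof are standard; see \cite[Sections 7, 13 and 14]{Kechris}. No measure is involved.

\begin{lemma}\label{lem:param}
Every nonempty Borel subset of a Polish space $X$ is a continuous image of $\N^\N$.
\end{lemma}
\begin{proof}
Call a subset of $X$ \emph{good} if it is a continuous image of a (possibly empty) Polish space. Closed sets are good. Suppose that $g_n:W_n\to B_n$ are continuous surjections from Polish spaces. Then $\bigcup_nB_n$ is a continuous image of the disjoint union of the $W_n$, and $\bigcap_nB_n$ is the image of the closed set
\begin{align}
\Big\{w\in\prod_nW_n:g_1(w_1)=g_2(w_2)=\cdots\Big\}
\end{align}
under $w\mapsto g_1(w_1)$. So both are good. In particular open sets are good, being countable unions of closed sets. The good sets with good complement therefore form a $\sigma$-algebra containing the closed sets, and every Borel set is good.

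It remains to map $\N^\N$ onto a nonempty complete separable metric space $W$. Put $W_\varnothing=W$. For each word $\sigma$ of length $k$, use separability to write $W_\sigma$ as a union of nonempty closed sets $W_{\sigma n}$, $n\in\N$, of diameter at most $2^{-k}$, allowing repetitions. By completeness $\bigcap_kW_{\omega|k}$ is a single point, and sending $\omega$ to this point defines a continuous surjection.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BDT} D.~Bartl, S.~Drapeau, and L.~Tangpi, \emph{Computational aspects of robust optimized certainty equivalents and option pricing}, Math. Finance, 30 (2020). arXiv:1706.10186.

\bibitem{BT} A.~Ben-Tal and M.~Teboulle, \emph{An old-new concept of convex risk measures: the optimized certainty equivalent}, Math. Finance, 17 (2007), pp.~449--476.

\bibitem{BE} J.~Birrell and R.~Ebrahimi, \emph{Optimal transport regularized divergences: application to adversarial robustness}, arXiv:2309.03791.

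\bibitem{BS} J.~Birrell and X.~Shen, \emph{Statistical guarantees for distributionally robust optimization with optimal transport and OT-regularized divergences}, arXiv:2603.27871.

\bibitem{BKLT} J.~Blanchet, D.~Kuhn, J.~Li, and B.~Ta\c{s}kesen, \emph{Unifying distributionally robust optimization via optimal transport theory}, arXiv:2308.05414.

\bibitem{BM} J.~Blanchet and K.~Murthy, \emph{Quantifying distributional model risk via optimal transport}, Math. Oper. Res., 44 (2019), pp.~565--600.

\bibitem{CR} L.~L.~Chen and J.~Roth, \emph{Repair-based duality for distributionally robust optimization via conditional-moment optimal transport}, arXiv:2603.20503.

\bibitem{GK} R.~Gao and A.~J.~Kleywegt, \emph{Distributionally robust stochastic optimization with Wasserstein distance}, Math. Oper. Res., 48 (2023). arXiv:1604.02199.

\bibitem{Kechris} A.~S.~Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.

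\bibitem{KSW} D.~Kuhn, S.~Shafiee, and W.~Wiesemann, \emph{Distributionally robust optimization}, arXiv:2411.02549.

\bibitem{Madry} A.~Madry, A.~Makelov, L.~Schmidt, D.~Tsipras, and A.~Vladu, \emph{Towards deep learning models resistant to adversarial attacks}, in International Conference on Learning Representations, 2018.

\bibitem{Theo} S.~Theodorakopoulos, \emph{New proofs to measurable, predictable and optional section theorems}, arXiv:2310.13086.

\bibitem{ZYG} L.~Zhang, J.~Yang, and R.~Gao, \emph{A short and general duality proof for Wasserstein distributionally robust optimization}, arXiv:2205.00362.

\end{thebibliography}

\end{document}
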